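# Learning to Search from Solution Paths: Conditionally Tight Bounds for A\*, Best-First and Beam Search with Linear Ranking Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A solution path shows where a search succeeded but not what else it examined. We study the time needed to learn to solve new problems from such paths, assuming that some linear ranking function lets a given search procedure find them within a node budget. There are $m$ polynomially bounded integer features, the weights are arbitrary, and no margin is assumed. The learner may solve new problems by any method. With $L$ bounding the size parameters, the budget and the inverse error, we show that time $L^{O(m^\kappa)}$ suffices, where $\kappa$ depends on the procedure. For unit-cost A\* with an admissible heuristic and worst-case tie-breaking, $\kappa=1/2$. For greedy best-first search, $\kappa=1$. For breadth-first beam search, best-first beam search and $b$-best-first search of any fixed width $b\ge2$, $\kappa=2$. We then show that none of these exponents can be lowered, assuming that learning with errors requires nearly exponential time. The bound for beam search is attained without training data. Thus, under this assumption, solution paths do not improve the worst-case exponent at width two, although they permit polynomial-time learning at width one.

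**Keywords:** beam search, best-first search, speedup learning, credit assignment, computational complexity

## 1. Introduction

A standard way to obtain search control is to solve a set of training problems and learn from their solution paths. This approach faces a credit-assignment problem. Even a good ranking function leads the search off the solution path, and the data do not say which of these detours are acceptable. When the learner's own search goes astray, it cannot tell which comparison was at fault.

Xu, Fern and Yoon (2009) identified this hidden state as the central difficulty in learning linear ranking functions for beam search. They showed that fitting the training paths at a prescribed width is NP-complete, and that the updates of Daumé III and Marcu (2005) can fail even when a successful weight vector exists. Their convergence theorems use margins that also constrain nodes that the successful search never visits. They left best-first search, $b$-best-first search and the general problem of credit assignment for future work.

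Later work gives guarantees under separability (Huang et al., 2012), for surrogate losses (Negrinho et al., 2018), and for policy-guided search with a convex bound on effort (Orseau et al., 2023). Chrestien et al. (2023) characterize the heuristics for which A\* and greedy best-first search make no detours. Sakaue and Oki (2022) bound the sample complexity of these two procedures with one parameter per state. Experiments suggest that search traces can be more useful training data than solutions alone (Gandhi et al., 2024; Lehnert et al., 2024), and Joshi et al. (2025) prove a related separation for hidden chains of thought.

This paper addresses the question behind these results. *If a search procedure solves a domain efficiently with some linear ranking function, how long does it take to learn to solve the domain from that procedure's solutions?* The learner may use a wider beam, a nonlinear ranking function or a different algorithm altogether. NP-hardness of fitting a fixed width says nothing about such a learner.

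We answer the question for $m$ integer features of polynomial magnitude and arbitrary real weights. Let $L$ bound the size parameters, the search budget and the inverse error. Trying every linear ranking takes time $L^{O(m^2)}$. Our upper bounds reduce this to $L^{O(m)}$ for greedy best-first search. They reduce it to $L^{O(\sqrt m)}$ for unit-cost A\*, provided that the heuristic is admissible and the budget holds under every tie-breaking rule. The heuristic need not be consistent. Both algorithms work on exponentially large graphs, and the planners that they learn expand polynomially many nodes.

Our lower bounds show that the exponents $1/2$ and $1$ are optimal, assuming nearly exponential hardness of learning with errors (LWE). Under the same assumption, the exponent $2$ is optimal for both kinds of beam search and for $b$-best-first search, at every fixed width $b\ge2$. The hard problems are trees with a unique solution, so ambiguous training data play no part. We also prove the same exponents as unconditional lower bounds for statistical query learners with a black-box goal test.

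Section 2 defines the problems and credits the tools that we use. Sections 3 and 4 prove the upper and lower bounds, and Section 5 discusses what remains open.

## 2. Problem Setup

We first describe the search procedures and then the learning problem attached to each of them.

### 2.1 Search Procedures

A *search space* $S$ consists of an initial node $I$, a successor function $s(\cdot)$, a goal test, a total tie-breaking order on nodes, and a feature function $f$ with values in $\{-F,\dots,F\}^m$. Each node has at most $c$ children. These components are given by circuits, so the space may be exponentially large. A *solution path* $P=(p_0,\dots,p_d)$ leads from $I$ to a goal.

A vector $w\in\mathbb R^m$ gives node $v$ the *value* $h_w(v)=w\cdot f(v)$. Nodes with *lower* values are preferred. Each procedure below starts with the queue $\{I\}$. It stops when it selects a goal for expansion, and returns the path given by parent pointers.

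- *Breadth-first beam search* of width $b$ expands every node in the queue and keeps the $b$ best children.
- *Best-first beam search* of width $b$ replaces the best node by its children and keeps the $b$ best nodes. At width one, both beam searches are called *greedy search*.
- *$b$-best-first search* (Felner et al., 2003) replaces the $b$ best nodes by those of their children that have not been generated before. It discards nothing. The case $b=1$ is greedy best-first search, which we call simply *best-first search*.
- *A\** (Hart et al., 1968) expands a node of least priority $g(v)+h_w(v)$, where $g(v)$ is the length of the shortest path to $v$ found so far. A node returns to the queue whenever $g(v)$ decreases.

We call $h_w$ *admissible* if every $h_w(v)$ lies between zero and the distance from $v$ to a nearest goal. We call the first three procedures *wide* when $b\ge2$.

### 2.2 Learning Problems

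Our only assumption about the training data is that the procedure can produce them efficiently.

**Definition 1 (Realizability)** *A distribution $\mathcal D$ on pairs $(S,P)$ is realizable for a procedure with budget $N$ if there is a vector $w^*$ such that, for every pair in the support, the procedure guided by $w^*$ returns $P$ after generating at most $N$ nodes. The count includes $I$ and any repetitions. For A\*, we require that $h_{w^*}$ be admissible and that the budget hold however ties are broken, and $P$ may be any shortest solution path.*

We call the procedure guided by $w^*$ the *teacher*. Note that $d<N$.

**Definition 2 (Learning from Solution Paths)** *A learner is given the problem parameters and $\varepsilon>0$, and may draw independent pairs from an unknown realizable distribution. It then receives the search space of a fresh pair. It must output a solution path for that space with overall probability at least $1-\varepsilon$. Its running time includes both training and solving.*

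Throughout, $L\ge2$ is a known upper bound on $m$, $F$, $c$, $N$, $1/\varepsilon$ and the sizes of the circuits.

### 2.3 Prior Work on the Tools

Both of our learners train one stage at a time, as in forward training (Ross and Bagnell, 2010). The analysis of best-first search is related to the high-water-mark analysis of Heusner et al. (2017). The planner learned from A\* is a form of breadth-first heuristic search (Zhou and Hansen, 2006).

The A\* learner uses a subroutine for one-sided, or reliable, learning of a halfspace (Kalai et al., 2012). Square-root exponents are known for functions of a constant number of halfspaces (Alman et al., 2026) and for intersections of many halfspaces with a margin (Patel and Vempala, 2026). As we have no margin, we prove the version that we need. Its counting step is the argument of Chow (1961). The passage from a test to a predictor follows Vadhan (2017) and Kothari and Livni (2018), and the boosting step follows Trevisan et al. (2009).

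Proving hardness by making the target decrypt is due to Kearns and Valiant (1994). Our construction for A\* adapts the quadratic threshold functions of Klivans and Sherstov (2009). Storing many bits in one weight is the bit-extraction technique of Bartlett et al. (1998).

## 3. Complexity Upper Bounds

We begin with two baseline bounds and then treat best-first search and A\*.

### 3.1 Greedy Search and Enumeration

The following facts are standard.

**Lemma 3** *(a) Given $K$ integer vectors $x$ in $\mathbb R^m$, the signs of the products $w\cdot x$ form at most $(2K+1)^m$ patterns. One rational $w$ for each pattern can be listed in time polynomial in this number and the input length.*

*(b) Suppose that each example determines at most $K$ vectors, and that a zero-one loss depends on $w$ only through the signs of its products with them. For a sample of size $\mathrm{poly}(m,\log K,1/\eta)$, with probability at least $1-\eta$, every $w$ with zero sample loss has expected loss at most $\eta$.*

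**Proof** An arrangement of $K$ hyperplanes has at most $\sum_{i\le m}2^i\binom Ki\le(2K+1)^m$ faces. To list them, add the hyperplanes one at a time and test each extension of a pattern by linear programming. For (b), the loss has at most $(4nK+1)^m$ behaviors on $2n$ examples. The double-sampling bound (Blumer et al., 1989) then gives failure probability at most $2(4nK+1)^m2^{-\eta n/2}$ for $n\ge8/\eta$ examples. ■

**Theorem 4** *Learning from solution paths is possible in time $L^{O(1)}$ for greedy search. For every wide procedure it is possible in time $L^{O(m^2)}$, with no training examples.*

**Proof** Greedy search returns the teacher's path exactly when each $p_j$ is preferred to its siblings. As Xu et al. (2009) observed, this is a system of linear inequalities in $w$. Solve it for a sample and apply Lemma 3(b).

In general, the ranking of nodes depends only on the signs of $w\cdot x$ for $x\in\{-2F,\dots,2F\}^m$. Lemma 3(a) lists $L^{O(m^2)}$ vectors, one of which ranks all nodes as $w^*$ does. Run the procedure with each of them, using budget $N$. ■

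### 3.2 Best-First Search

The learner cannot reconstruct the teacher's detours. We show that it need not do so, because the teacher also succeeds on every part of the graph that contains its solution path.

For a set $E$ of nodes, define $\textbf{Replay}(S,E,w)$ as follows. Run best-first search with $w$, omit the goal test, and treat nodes outside $E$ as having no children. Stop after $N$ selections or when the queue is empty. Return the set of selected nodes.

**Lemma 5** *Suppose that best-first search with $w^*$ returns $(p_0,\dots,p_d)$ within budget $N$. For every $j\le d$ and every set $E\supseteq\{p_0,\dots,p_{j-1}\}$, we have $p_j\in\textbf{Replay}(S,E,w^*)$.*

**Proof** Let $\tau(v)$ be the step at which the teacher selects $v$, or $\infty$ if it never does. Then $\tau(p_0)<\dots<\tau(p_d)\le N$.

Consider the replay, without its cutoff, at any moment before it selects $p_j$. Let $p_i$ be the first node of the path that it has not selected. Then $i\le j$, and $p_i$ is in the queue because either $i=0$ or $p_{i-1}\in E$ has been expanded. We claim that every node $u$ selected so far has $\tau(u)<\tau(p_i)$.

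This holds initially. It is preserved when $p_i$ is selected, since $\tau$ increases along the path. Suppose instead that the replay selects $v\ne p_i$. Then $v$ is preferred to $p_i$, and $v$ is a child of a node $u$ selected earlier. By induction $\tau(u)<\tau(p_i)$, so the teacher generated $v$ before selecting $p_i$. Since the teacher prefers $v$, we get $\tau(v)<\tau(p_i)$. This proves the claim.

Thus the queue is nonempty until $p_j$ is selected. The nodes selected before $p_j$ are distinct and have $\tau<\tau(p_j)\le N$, so there are fewer than $N$ of them. ■

The lemma holds however $E$ was produced. Errors in earlier stages of learning therefore cannot make a later stage infeasible. Figure 1 shows the resulting planner.

```
ReplayPlanner(S, w_0, ..., w_{N-1})
  E ← ∅
  for j = 0, ..., N-1
      E ← E ∪ Replay(S, E, w_j)
  if E contains a goal, return a path to it within E

Sweep(S, D, Π_0, ..., Π_D)            // D is a bound on plan length
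  C_0 ← {I}
  for j = 0, ..., D
      B_j ← {v ∈ C_j : (f(v), D-j) ∉ Π_j}
      if |B_j| > N then B_j ← ∅
      C_{j+1} ← the set of children of nodes in B_j
  if some B_j contains a goal, return a path to it through B_0, ..., B_j
```

Figure 1: The planners learned from best-first search (top) and from A\* (bottom).

**Theorem 6** *For best-first search, learning from solution paths is possible in time $L^{O(m)}$ with $L^{O(1)}$ examples. The learned planner runs in time $L^{O(1)}$ and expands at most $N^2$ distinct nodes.*

**Proof** We choose $w_0,\dots,w_{N-1}$ in order. Once $w_0,\dots,w_{j-1}$ are fixed, each example determines the set $E$ at the start of iteration $j$. Give $w$ loss one on the example if
$$j\le d,\qquad p_0,\dots,p_{j-1}\in E,\qquad\text{and}\qquad p_j\notin\textbf{Replay}(S,E,w).$$
Otherwise give it loss zero. By Lemma 5, $w^*$ always has loss zero.

Since $|E|\le N^2$, the replay involves only a fixed set of at most $1+cN^2$ nodes. The loss depends only on the signs of $w\cdot(f(u)-f(v))$ for pairs of these nodes. Draw a fresh sample of the size in Lemma 3(b), with $\eta=\varepsilon/(2N)$. By Lemma 3(a), we can find a vector $w_j$ with zero sample loss in time $L^{O(m)}$. As the solution of a linear program of size $L^{O(1)}$, it has $L^{O(1)}$ bits.

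The probability that some stage has loss one on the test problem is at most $2N\eta=\varepsilon$. Otherwise, induction on $j$ shows that the final $E$ contains the whole solution path. ■

### 3.3 A\* Search

Admissibility supplies more information. Every node of the solution path satisfies the known inequality $h_{w^*}(p_j)\le d-j$. Call $v$ *live at depth* $j\le d$ if there is a path $I=v_0,\dots,v_j=v$ with $i+h_{w^*}(v_i)\le d$ for every $i$. The next lemma is a form of the classical analysis of Dechter and Pearl (1985).

**Lemma 7** *In a pair from a distribution that is realizable for A\*, each $p_j$ is live at depth $j$, and at most $N$ nodes are live.*

**Proof** The first claim is admissibility. For the second, run A\* with ties broken against goals. It stops at a goal of priority $d$, when every non-goal in the queue has priority above $d$.

Consider a path as in the definition. We show by induction that at this time each $v_i$ has been generated and has $g(v_i)\le i$. This holds for $v_0$. If it holds for $i<j$, then $v_i$ is not a goal, because $i<d$, and its priority is at most $d$. It is therefore not in the queue, so it has been expanded with its current $g$. Hence $g(v_{i+1})\le i+1$. Every live node is thus generated. ■

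It now suffices to learn to prune the nodes that violate the inequality, although we never see a node labeled as a violation. The idea is that $k$ violations can always be separated from the solution nodes by one hyperplane, while $k$ fresh solution nodes rarely can.

Say that a list $A$ of vectors is *separable from* a list $T$ if some $u$ has $u\cdot x<0$ for all $x\in A$ and $u\cdot x\ge0$ for all $x\in T$. This can be decided by linear programming.

**Lemma 8** *Let $x_1,\dots,x_{k+n}$ be independent draws from one distribution on $\{-F,\dots,F\}^m$. The first $k$ are separable from the others with probability at most $(2kF+1)^m/\binom{n+k}{k}$.*

**Proof** Fix the vectors. Let $A\ne A'$ be sets of $k$ indices, each separable from its complement, and let $u$ separate $A$. Then
$$u\cdot\sum_{i\in A\setminus A'}x_i\;<\;0\;\le\;u\cdot\sum_{i\in A'\setminus A}x_i .$$
So the sums over $A$ and $A'$ differ. There are at most $(2kF+1)^m$ possible sums, and hence at most that many separable sets. By symmetry, all sets of $k$ indices are equally likely to be separable. ■

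**Lemma 9** *Let $\mu$ and $\nu$ be distributions on $\{-F,\dots,F\}^m$, and let $0<\eta\le1/2$. Suppose that an unknown $u^*$ satisfies $u^*\cdot x\ge0$ on the support of $\mu$, and put $V=\{x:u^*\cdot x<0\}$. From samples of $\mu$ and $\nu$, one can construct in time $(mF/\eta)^{O(\sqrt m)}$ a set $\Pi$ such that, with probability at least $1-\eta$,*
$$\mu(\Pi)\le4\eta\qquad\text{and}\qquad\nu(V\setminus\Pi)\le2\eta .$$
*Membership in $\Pi$ can be decided within the same time bound.*

**Proof** Set
$$k=\lceil\sqrt m\,\rceil,\qquad n=\lceil 2k(2kF+1)^k/\eta\rceil,\qquad \Delta=\frac{\eta^k}{4k},\qquad\sigma=\frac{\eta\Delta}{2}.$$
Since $\binom{n+k}{k}\ge(n/k)^k$, the probability in Lemma 8 is at most $\eta^k/2$.

We maintain a function $\rho$ with values in $[0,1]$, initially zero. A *test* is a function $\phi$ with values in $\{0,1\}$. Define
$$\Phi(\rho)=\mathbb E_\nu[(1-\rho)^2]+\eta^{-1}\mathbb E_\mu[\rho^2],\qquad G(\phi)=\mathbb E_\nu[(1-\rho)\phi]-\eta^{-1}\mathbb E_\mu[\rho\phi].$$

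*Making progress.* Expanding the squares gives
$$\Phi(\rho+\lambda\phi)\le\Phi(\rho)-2\lambda G(\phi)+2\lambda^2/\eta .$$
Clipping to $[0,1]$ does not increase $\Phi$. So if $|G(\phi)|\ge\sigma/2$, a clipped update with $\lambda=\pm\sigma\eta/4$, of the same sign as $G(\phi)$, lowers $\Phi$ by at least $\sigma^2\eta/8$. As $\Phi(0)=1$, there can be at most $8/(\sigma^2\eta)$ such updates.

*Finding a test.* Suppose that
$$\mathbb E_\nu[(1-\rho)\mathbf 1_V]>\eta\tag{1}$$
and that the constant test has $|G(1)|<\sigma$. Put $\alpha=\mathbb E_\nu[1-\rho]$ and $\alpha'=\eta^{-1}\mathbb E_\mu[\rho]$. Then $\eta<\alpha\le1$ and $|\alpha-\alpha'|<\sigma\le\eta/2$.

Let $\nu'$ and $\mu'$ be the distributions proportional to $(1-\rho)\nu$ and $\rho\mu$. Both can be sampled by rejection, with acceptance probability at least $\eta^2/2$. Also $\nu'(V)\ge\eta$ and $\mu'(V)=0$.

Draw a list $T$ of $n$ vectors from $\mu'$ and an index $i$ uniformly from $\{1,\dots,k\}$. Draw $x_1,\dots,x_{i-1}$ from $\nu'$ and $x_{i+1},\dots,x_k$ from $\mu'$. Define the *random test* by
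$$\phi(x)=1\iff(x_1,\dots,x_{i-1},x,x_{i+1},\dots,x_k)\text{ is separable from }T .$$

Let $\pi_l$ be the probability of separability when the first $l$ of the $k$ vectors come from $\nu'$ and the rest from $\mu'$. Lemma 8 gives $\pi_0\le\eta^k/2$. If all $k$ vectors lie in $V$ then $u^*$ separates them, so $\pi_k\ge\eta^k$. By telescoping, the advantage $\mathbb E_{\nu'}\phi-\mathbb E_{\mu'}\phi$ has expectation $(\pi_k-\pi_0)/k\ge2\Delta$. It never exceeds one, so with probability at least $\Delta$ it is at least $\Delta$. In that case
$$G(\phi)=\alpha\,(\mathbb E_{\nu'}\phi-\mathbb E_{\mu'}\phi)+(\alpha-\alpha')\,\mathbb E_{\mu'}\phi\ \ge\ \eta\Delta-\sigma=\sigma .$$

We abandon an attempt to build a random test after $\lceil4(n+k)/\eta^2\rceil$ rejection trials in total. By Markov's inequality, the attempt finishes with probability at least $1/2$. The accepted vectors are independent of the numbers of trials. Each attempt therefore yields $G(\phi)\ge\sigma$ with probability at least $\Delta/2$.

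*The algorithm.* In each round, take the constant test and make $\mathrm{poly}(1/\sigma)$ attempts to build random tests. Estimate $G$ for each test to within $\sigma/4$, using $\mathrm{poly}(1/\sigma)$ fresh samples. If some estimate has magnitude at least $3\sigma/4$, update $\rho$ with that test. Otherwise stop and output $\Pi=\{x:\rho(x)\ge1/2\}$. Allow at most $\lceil 8/(\sigma^2\eta)\rceil+1$ rounds.

By Hoeffding's inequality and a union bound, the polynomials can be chosen so that two things hold with probability at least $1-\eta$. All estimates are accurate, and every round satisfying (1) includes a test with $|G|\ge\sigma$. Then every update makes the progress computed above, and the algorithm stops in a round where (1) fails.

At that point $\Phi\le1$ gives $\mathbb E_\mu[\rho^2]\le\eta$, so $\mu(\Pi)\le4\eta$. The failure of (1) gives $\nu(V\setminus\Pi)\le2\eta$. Evaluating $\rho$ requires one linear program for each update. The total time is therefore polynomial in $m$, $n$ and $1/\sigma$, as required. ■

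We apply this lemma once at each depth of the procedure **Sweep** in Figure 1.

**Theorem 10** *For A\*, under the conditions of Definition 1, learning from solution paths is possible in time $L^{O(\sqrt m)}$. The learned planner makes at most $N^3$ expansions, and with probability at least $1-\varepsilon$ it returns a shortest solution path.*

**Proof** Let $\eta=\varepsilon/(7cN^2)$ and $u^*=(-w^*,1)$. A vector $x=(f(v),d-j)$ has $u^*\cdot x\ge0$ exactly when $j+h_{w^*}(v)\le d$.

We learn $\Pi_0,\dots,\Pi_{N-1}$ in order. Given the earlier sets, an example with $d\ge j$ determines the candidate set $C_j$ of **Sweep** with $D=d$. This set has at most $cN$ members. Define two distributions by drawing an example and proceeding as follows.

- For $\mu_j$, output $(f(p_j),d-j)$.
- For $\nu_j$, list the vectors $(f(v),d-j)$ for $v\in C_j$, pad the list with zero vectors to length $cN$, and output a uniform entry.

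Both output the zero vector if $d<j$. By admissibility, $u^*\cdot x\ge0$ on the support of $\mu_j$. Obtain $\Pi_j$ from Lemma 9, applied in dimension $m+1$ with entries bounded by $L$.

Suppose that the lemma succeeds at depth $j$, and run **Sweep** on a fresh example with $D=d$. The vector of $p_j$ lies in $\Pi_j$ with probability at most $4\eta$. Some $v\in C_j$ with $j+h_{w^*}(v)>d$ escapes $\Pi_j$ with probability at most $2cN\eta$. Including failures of the lemma, the probability of any such event at any depth is at most $N(5+2cN)\eta\le\varepsilon$.

If none occurs, then by induction every node that escapes $\Pi_j$ is live at depth $j$, and $p_j$ is one of them. Lemma 7 shows that there are at most $N$ such nodes, so $B_j$ is not emptied. Hence $B_d$ contains a goal.

The planner does not know $d$, so it tries $D=0,\dots,N-1$ in order and returns the first solution found. Each sweep makes at most $N^2$ expansions. Sampling $\nu_j$ and running the planner each require polynomially many membership tests, which gives the time bound. ■

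## 4. Complexity Lower Bounds

Put $\kappa=1/2$ for A\*, $\kappa=1$ for best-first search, and $\kappa=2$ for a wide procedure of fixed width. We show that each procedure can decrypt with a key of roughly $m^\kappa$ symbols, while its solution path reveals only the plaintext.

### 4.1 Search Spaces That Decrypt

Let $q\ge8$ be a power of two and let $\theta\in\{0,\dots,q-1\}^n$ be a key. A pair $(a,\beta)\in\{0,\dots,q-1\}^{n+1}$ *encrypts* the bit $y$ if the integer $\beta-a\cdot\theta$ is at distance less than $q/8$ from $jq/2$ for some integer $j\equiv y\pmod2$.

**Lemma 11** *Fix A\*, best-first search, or a wide procedure of fixed width. From any $r$ pairs $(a_i,\beta_i)$, and without knowing $\theta$, one can construct in time $\mathrm{poly}(n,q,r)$ the successor and feature circuits of a tree with the following properties.*

1. *There is a distinct leaf for each $\xi\in\{0,1\}^r$, and the path to it can be computed from $\xi$ in time $\mathrm{poly}(n,q,r)$.*
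2. *There is a vector $w_\theta$, independent of the pairs, with the following property. If the pairs encrypt the bits of $y$ and the leaf for $y$ is the only goal, then $w_\theta$ meets the requirements of Definition 1, with $N,F,c\le\mathrm{poly}(n,q,r)$.*
3. *The number of features is $O(n^2)$ for A\*, $n+1$ for best-first search, and $O(\sqrt{n\log q})$ for a wide procedure.*

**Proof** Each tree has a junction node $J_\xi$ for every bit string $\xi$ of length at most $r$. The junction of the empty string is the root.

*The tree for A\* and best-first search.* Put $H=2nq+1$ and $\Gamma=9n^2q^4$. For $1\le i\le r$, each junction $J_\xi$ with $|\xi|=i-1$ starts two chains of stage $i$, labeled $e=0$ and $e=1$. Chain $e$ has one node for each $j\in\{-H,\dots,H-1\}$ with $j\not\equiv e\pmod2$, and its last node is $J_{\xi e}$. Each junction with $|\xi|=r$ starts a tail of $\Gamma$ further nodes, which ends in the leaf for $\xi$. All leaves have the same depth $d$.

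Let $Z_i=\beta_i-a_i\cdot\theta$, so that $|Z_i|\le nq^2$. For a node $v$ of stage $i$ with index $j$, put
$$Q(v)=(Z_i-jq/2)^2\in[0,\Gamma].$$
The multiple of $q/2$ nearest to $Z_i$ has an index in the range above, with parity $y_i$. So the chain labeled $1-y_i$ contains a node with $Q<(q/8)^2$, which we call its *barrier*. Every node of the chain labeled $y_i$ has $Q>(3q/8)^2$.

If no barrier is expanded, the search generates only the solution path and parts of $r$ other chains. It remains to choose values that ensure this.

*Values for A\*.* Give a chain node $v$ the value
$$h(v)=d-\mathrm{depth}(v)+(q/4)^2-Q(v).$$
Give the root and the tail nodes the value $d-\mathrm{depth}(v)$. The length of the tails makes all values nonnegative. On the solution path, $h$ is at most the remaining distance, and no other node can reach a goal. Thus $h$ is admissible.

A barrier has priority above $d$, while the queue always contains a solution node of priority at most $d$. So no barrier is expanded, however ties are broken.

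Each value is a polynomial of degree at most two in $\theta$, with known integer coefficients of polynomial magnitude. Take these coefficients as the features and the $\binom{n+2}{2}$ monomials as the weights.

*Values for best-first search.* Give a node $v$ of stage $i$ with index $j$ the value
$$h(v)=Z_i^2-Q(v)-3\Gamma i=jqZ_i-(jq/2)^2-3\Gamma i .$$
Give the root the value $0$ and the tail nodes the value $-3\Gamma(r+1)$. Since $|Z_i^2-Q(v)|\le\Gamma$, every later stage has lower values than stage $i$.

A barrier of stage $i$ is therefore worse than every solution node from stage $i$ onward. One of those nodes is in the queue whenever the barrier is, so the barrier is never expanded.

The quadratic terms have cancelled, and each value is affine in $\theta$. So $n+1$ features suffice.

*The tree for wide procedures.* First let $b=2$. Write $\theta$ as a string of $\ell=n\log_2q$ bits. Below each $J_\xi$ with $|\xi|=i<r$, attach a copy of the gadget in Figure 2. The children of $J_\xi$ are $T_0$ and $K_\emptyset$. The actual value of each gadget node is its listed value minus $10i$. The root has value zero, and the junctions with $|\xi|=r$ are the distinguished leaves.

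| Node | Listed value | Children |
|---|---|---|
| $T_j$, $0\le j<\ell$ | $0$ | $T_{j+1}$ |
| $T_\ell$ | $0$ | $A$, $B$ |
| $K_z$, $z$ a string of fewer than $\ell$ bits | see text | $K_{z0}$, $K_{z1}$ |
| $K_z$, $z$ a string of $\ell$ bits | see text | a leaf $X$ if pair $i+1$ encrypts $0$ under key $z$; otherwise none |
| $X$ | $2$ | none |
| $A$ | $1$ | $J_{\xi0}$ |
| $B$ | $3$ | $J_{\xi1}$, $Y$ |
| $Y$ | $2$ | none |
| $J_{\xi0}$ | $4$ | next gadget, if any |
| $J_{\xi1}$ | $1$ | next gadget, if any |

Figure 2: The gadget for wide procedures. The nodes $K_z$ read the key and lie on no solution path.

The listed value of $K_\emptyset$ is $-1$. For the other nodes $K_z$, pad the key with zeros and split it into $t=\lceil\sqrt\ell\,\rceil$ integers $W_1,\dots,W_t$ of $t$ bits each, most significant bit first. Take the weights
$$w_\theta=(1;\ 2^0,\dots,2^{t-1};\ W_1,\dots,W_t).$$
Suppose that the position following $z$ has place value $2^e$ in $W_l$. Let $R$ be the contribution of the higher bits of that word according to $z$. Put
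$$U=2(W_l-R-2^e)+1 .$$
Give $K_{z1}$ the listed value $-10U$ and $K_{z0}$ the listed value $10U$.

Since $R$ is a sum of distinct powers of two, all actual values are linear in $w_\theta$, with known integer coefficients of magnitude $O(r)$. If $z$ is a prefix of the key, then $U\ge1$ when the next bit is one and $U\le-1$ otherwise. Thus the correct child has listed value at most $-10$, and the other child has listed value at least $10$.

We claim that the search expands $J_\xi$ for each proper prefix $\xi$ of $y$, and finally selects $J_y$. We also claim that just after it expands such a $J_\xi$, the queue contains $T_0$ and $K_\emptyset$. For the beam searches it contains nothing else. For 2-best-first search, every other node in it has value at least $10$ on the scale of the current gadget. These claims hold at the root.

From such a queue, breadth-first beam search and 2-best-first search advance along the chain $T_j$ and the correct nodes $K_z$ together. Best-first beam search follows the correct nodes $K_z$ to the end and then follows the chain. No incorrect node $K_z$ is expanded. In each case the search arrives at the candidates $A$ and $B$, together with $X$ exactly when $y_{i+1}=0$. Figure 3 lists the nodes that are selected next.

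| Procedure | $y_{i+1}=0$ | $y_{i+1}=1$ |
|---|---|---|
| Breadth-first beam | $\{A,X\},\ \{J_{\xi0}\}$ | $\{A,B\},\ \{J_{\xi1},Y\}$ |
| Best-first beam | $A,\ X,\ J_{\xi0}$ | $A,\ B,\ J_{\xi1}$ |
| 2-best-first | $\{A,X\},\ \{B,J_{\xi0}\}$ | $\{A,B\},\ \{J_{\xi1},Y\}$ |

Figure 3: The last steps in a gadget. The beam searches prune $B$ in the first case and $J_{\xi0}$ in the second.

In every case the correct junction is selected and the other is not. The nodes left over have positive listed values, which exceed $10$ on the scale of the next gadget. The two children of the correct junction are therefore the two best nodes. This completes the induction. The search takes $O(r\ell)$ steps.

*Larger widths.* For $b>2$, add one feature that marks padding nodes, with a weight so negative that they precede all other nodes. For breadth-first beam search and $b$-best-first search, attach $b-2$ padding chains to the root, each slightly longer than the run above. They occupy $b-2$ places at every step after the first.

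For best-first beam search, give every original node $b-2$ padding leaves as extra children, except for the distinguished leaves. After an original node is expanded, at most two original nodes remain in the beam, and the padding leaves are then removed one at a time. In all three cases the original nodes are processed as at width two. ■

### 4.2 Hardness for Arbitrary Learners

An *LWE sample* with secret $\theta\in\mathbb Z_q^n$ and noise distribution $\chi$ is a pair $(a,\ a\cdot\theta+e\bmod q)$, where $a$ is uniform and $e$ is drawn from $\chi$ (Regev, 2009).

**Assumption 12 (Nearly Exponential LWE)** *There are an efficiently computable power of two $q=q(n)$ with $8\le q\le\mathrm{poly}(n)$, and an efficiently samplable $\chi$ on the integers of magnitude less than $q/8$, for which the following holds. For no $\delta>0$ can a randomized algorithm running in time $2^{O(n^{1-\delta})}$ distinguish a source of LWE samples with a uniform secret from a source of uniform pairs, with advantage at least $1/10$ for all large $n$.*

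The usual choice for $\chi$ is a truncated discrete Gaussian. The assumption is supported by quantum reductions from approximating worst-case lattice problems within polynomial factors (Regev, 2009; Peikert et al., 2017). The best known algorithms for those problems take time $2^{\Omega(n)}$.

**Theorem 13** *Fix A\*, best-first search, or a wide procedure of fixed width, and let $\kappa$ be $1/2$, $1$ or $2$ respectively. Under Assumption 12, there is no $\delta>0$ for which learning from solution paths is possible in time $L^{O(m^{\kappa-\delta})}$. This holds even for $\varepsilon=1/2$, $L=\mathrm{poly}(m)$, and trees with exactly one goal.*

**Proof** Let $r=n\log_2q$, and identify $\{0,1\}^r$ with $\mathbb Z_q^n$. For a key $\theta$, generate an example as follows.

1. Choose $y\in\{0,1\}^r$ uniformly.
2. Draw $r$ LWE samples with secret $\theta$. Add $y_iq/2$ modulo $q$ to the last entry of sample $i$. These pairs encrypt $y$, and we build the tree of Lemma 11 from them.
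3. Draw $r+n$ LWE samples with secret $y$, and call them the *lock*. The leaf for $\xi$ is a goal if $\beta-a\cdot\xi$ is at distance less than $q/8$ from a multiple of $q$ for every pair $(a,\beta)$ in the lock. There are no other goals.
4. Output this search space and the path to the leaf for $y$.

The leaf for $y$ is a goal. For $\xi\ne y$, the residue $a\cdot(y-\xi)$ is uniform on a nonzero subgroup of $\mathbb Z_q$, and this subgroup contains $q/2$. Two residues that differ by $q/2$ cannot both pass a check. So $\xi$ passes each check with probability at most $1/2$, and a second goal exists with probability at most $2^r2^{-(r+n)}=2^{-n}$.

Let $\mathcal D_\theta$ be the distribution conditioned on the goal being unique. By Lemma 11, it is realizable with $L=\mathrm{poly}(n)$. By part 3 of that lemma, a learner as in the theorem runs on $\mathcal D_\theta$ in time $T=2^{O(n^{1-\delta'})}$ for some $\delta'>0$. Run the learner for at most $T$ steps in each of three experiments, and check whether it outputs a solution path.

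- In the first, $\theta$ is uniform and examples are generated without conditioning. The learner succeeds with probability at least $1/2-(T+1)2^{-n}$.
- In the second, all LWE samples in step 2 are replaced by uniform pairs, in both the training and the test problems. The resulting pairs are independent of $y$.
- In the third, the lock of the test problem is also replaced by uniform pairs. A goal then exists with probability at most $2^r4^{-(r+n)}$.

Given a source of pairs, we can use it in step 2 and perform all other steps ourselves, since neither the trees nor the training paths require $\theta$. This simulates the first experiment for an LWE source and the second for a uniform source.

In the second experiment, the string $y$ of the test problem affects the learner's input only as the secret of its lock. Using the source for that lock therefore simulates the second experiment for an LWE source and the third for a uniform source.

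Choose one of these two distinguishers at random. Its advantage is half the difference between the success probabilities in the first and third experiments, which is at least $1/4-o(1)$. It runs in time $\mathrm{poly}(T,n)$, contradicting Assumption 12. ■

Note that for breadth-first beam search the hardness is due entirely to the missing trace. If each example included the whole beam trajectory, the linear program of Xu et al. (2009) and Lemma 3(b) would give a polynomial-time learner.

### 4.3 Hardness for Statistical Query Learners

The same trees give unconditional bounds for a restricted class of learners. A *statistical query* of tolerance $\tau$ asks for the expectation of a $[-1,1]$-valued function of a training example, and may receive any answer within $\tau$ (Kearns, 1998). The proof uses the orthogonality argument of Blum et al. (1994).

**Theorem 14** *Fix a procedure and its exponent $\kappa$ as in Theorem 13. Suppose that the goal test is available only as an oracle. Consider a learner of unlimited running time that accesses the training distribution only through $T$ statistical queries of tolerance $1/T$, and makes at most $T$ goal tests on the new problem. If it succeeds with probability at least $1/2$ on every realizable distribution with $L$ at most a suitable fixed polynomial in $m$, then $T\ge2^{\Omega(m^\kappa)}$.*

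**Proof** Take $q=8$, $r=\lfloor n/2\rfloor$ and a uniform $\theta\in\{0,1\}^n$. For each example, draw a uniform $r\times n$ zero-one matrix $M$ with rows $M_i$. The pairs $(4M_i,0)$ encrypt $y=M\theta\bmod2$. Apply Lemma 11 and make the leaf for $y$ the only goal. An example is determined by $(M,y)$. Adding zero features if necessary, we may take $n=\Omega(m^\kappa)$.

Under the uniform distribution on $(M,y)$, the functions
$$\psi_\theta=2^r\,\mathbf 1[y=M\theta\bmod2]-1$$
are pairwise orthogonal and have squared norm below $2^r$. The expectation of a query $\phi$ under key $\theta$ differs from its uniform expectation by $\langle\phi,\psi_\theta\rangle$. By Bessel's inequality, this exceeds $1/T$ in magnitude for at most $T^22^r$ keys.

Fix the learner's random choices and answer every query by its uniform expectation. These answers are valid for all but a fraction $T^32^{r-n}$ of the keys, and they do not depend on $\theta$.

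The test matrix has full row rank over $\mathbb F_2$ except with probability $2^{r-n}$. In that case $y$ is uniform given $M$. The success probability is thus at most
$$(T^3+1)2^{r-n}+(T+1)2^{-r},$$
which forces $T\ge2^{\Omega(n)}$. ■

The learners of Theorems 6 and 10 use examples directly, so it is Theorem 13 that matches them in the same model. Figure 4 collects the results.

| Teacher | Sufficient time | Insufficient time for every $\delta>0$, under Assumption 12 |
|---|---|---|
| Greedy search | $L^{O(1)}$ | |
| A\* (unit costs, admissible, any tie-breaking) | $L^{O(\sqrt m)}$ | $L^{O(m^{1/2-\delta})}$ |
| Best-first search | $L^{O(m)}$ | $L^{O(m^{1-\delta})}$ |
| Either beam search, or $b$-best-first search, with fixed $b\ge2$ | $L^{O(m^2)}$ | $L^{O(m^{2-\delta})}$ |

Figure 4: The time needed to learn from solution paths with $m$ integer features of magnitude at most $L$.

## 5. Summary and Future Work

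Assuming nearly exponential hardness of LWE, we determined the exponent of learning from solution paths for A\*, best-first search and three wide procedures, each guided by a linear function of bounded integer features. The exponents reflect what the unseen part of the search can do. In A\*, unseen nodes are compared with a threshold that the solution reveals. In best-first search the threshold is hidden, but removing side branches cannot stop the teacher from following its path within its budget. In a wide procedure, a side branch can take a place from another node and so pass the result of an unseen computation to the solution path.

Several questions remain. Our learners for A\* and best-first search do not return a single linear ranking function. The planner learned from A\* expands polynomially many nodes but may spend time $L^{O(\sqrt m)}$ on each, and we do not know whether this cost can be confined to training. It would also be useful to handle demonstrations that are only approximately realizable, and to find conditions on planning domains that exclude the interference between branches used in Lemma 11.
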